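\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{Meta Generative Flow Networks with Near-Optimal Adaptation\\ under Product Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta generative flow networks (GFlowNets) are meant to adapt quickly to new tasks with sparse rewards and different transitions, but their existing analysis concerns only the training objective. This paper compares a meta-learner with the best adaptation algorithm that knows the task distribution and makes $Q$ queries to the new task. We assume that transitions and rewards are drawn independently at different states of a finite acyclic graph, that training tasks are fully known, and that any state of the new task can be queried. Error is the total variation distance to the GFlowNet target with uniform backward policy. An on-policy method with $N$ training tasks and at most $N$ queried trajectories has excess error $O(Q/N+1/\sqrt N)$, whatever the number of states, the horizon and the rewards. This rate is minimax optimal among learners whose query budget does not grow with the number of states. A slower method needs only $Q$ queries, and a variant handles task families that are rare in training at the price of a constant factor in the error. On trees, a backtracking walk on the averaged meta flow matches, with polynomial overhead, every sampler that queries afresh for each sample. For reward maximization, no guarantee independent of the number of states is possible.
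\end{abstract}

\section{Introduction}

A generative flow network (GFlowNet) builds an object step by step so that its probability is proportional to its reward \cite{bengio21,bengio23}. Learning such a policy from scratch is expensive when rewards are sparse. Ji et al.\ \cite{ji} therefore combined GFlowNets with meta-learning. They observed that a single averaged policy (GFlowMeta) degrades when tasks have different transitions, and they added a personalized policy for each task (pGFlowMeta).

Their analysis shows that the training objective approaches stationarity and that the personalized parameters stay near the meta parameters. It does not address the question behind the method. How much experience, on old tasks and on a new one, does it take to sample correctly from the new task?

No absolute bound can be small for every task distribution, since a new task may hide its reward anywhere. We therefore compare with an oracle that knows the task distribution, has unlimited computation, and makes $Q$ adaptive queries to the new task. When tasks vary independently from state to state, as in a frozen lake with independently placed holes, we show that this oracle can be matched using a number of training tasks that does not depend on the number of states.

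The reason is a property of flows: \emph{changing the transitions and the reward at one state moves the target by at most the flow through that state, before and after the change}. A trajectory drawn from the current flow therefore visits each state with a probability that dominates the state's influence on the target, up to a factor of two. No separate exploration policy has to be learned.

\subsection{Main Contributions}

All results use fully known training tasks and query access to the new task, whose law is a product over states. Targets use the uniform backward policy.

First, we determine the minimax rate in the number of training tasks. Our method overwrites a training task with the observations made so far, samples one trajectory from its GFlowNet, and queries that trajectory. With $N$ training tasks and at most $N$ trajectories, its error exceeds that of the $Q$-query oracle by $O(Q/N+1/\sqrt N)$ (Theorem~\ref{thm:main}). Both terms are necessary unless the query budget grows with the number of states (Theorem~\ref{thm:lower}). With polynomially many tasks and unrestricted computation, the oracle can be matched within its own budget of $Q$ queries (Theorem~\ref{thm:exact}).

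Second, we allow distinct tasks in training. Suppose the family of the new task supplies only a fraction $f$ of the training tasks and the rest are arbitrary. Then $O(Q/(f\eps))$ tasks give error at most $\eps$ plus eight times that of an oracle specialized to this family. This number of tasks is optimal in the same sense (Theorem~\ref{thm:rare}).

Finally, we treat targets that are too diffuse to learn but can still be sampled. On any tree with $H$ levels, if some sampler achieves error $\eps_*$ with $Q$ queries, then a backtracking walk on the plain average of the training flows achieves $\eps_*+\eps$ with $O(QH^3/\eps^5)$ queries (Theorem~\ref{thm:tree}). No accuracy assumption on the meta flow is needed. In contrast, reward maximization admits no guarantee independent of the number of states, even on a star (Proposition~\ref{prop:max}).

\subsection{Related Works}

\noindent\textbf{Meta-reinforcement Learning.}
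MAML, RL$^2$ and PEARL learn an initialization, an exploration rule and a task posterior, respectively \cite{finn,duan,rakelly}. Rimon et al.\ \cite{rimon} bound the number of tasks needed to approach Bayes-optimal behavior, with exponential dependence on the dimension of the task distribution. For product distributions, the general bounds of Guo et al.\ \cite{guo} grow with the number of coordinates. Here there is one coordinate per state, and our bounds do not depend on their number. Our exploration rule is a form of Thompson sampling \cite{thompson}, which can be far from optimal for reward maximization over many actions \cite{russo}.

\smallskip
\noindent\textbf{Query Algorithms and Influences.}
We use the inequality of O'Donnell, Saks, Schramm and Servedio (OSSS) \cite{osss}. The closest precursor of Theorem~\ref{thm:main} is due to Blanc, Lange and Tan \cite{blt}. They use OSSS to show that querying the most influential variable of a Boolean function is competitive under the uniform distribution. Later work treats unknown prices \cite{nqr} and decision tree learning on product spaces \cite{moakhar}. Our method estimates no influences and uses one sample of the unknown prior per round. Its analysis charges progress to the oracle's query set, which removes total influence from the number of tasks. Theorem~\ref{thm:exact} combines the pruning idea of \cite{blqt} with sparse sampling \cite{kmn}.

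\smallskip
\noindent\textbf{Generative Flow Networks and Backtracking.}
The generalization and training of GFlowNets are studied in \cite{silva,hu}. Our walk is a version of that of Sinclair and Jerrum \cite{sj}. Its recent analyses \cite{vgb,gmr} assume that the guiding values are accurate, uniformly or on average. Efficient samplers are also known for particular disordered trees \cite{hm,lw}, and Lee and Wu \cite{lw} solve the top of the tree exactly before walking, as we do. Theorem~\ref{thm:tree} covers every product prior and derives the accuracy it needs from the existence of any sampler. That step uses the independence of unexplored subtrees, as do the lower bounds of \cite{abm}.

\section{Preliminaries}

\subsection{Tasks and Generative Flow Networks}

Fix a finite directed acyclic graph of possible transitions with root $s_0$, in which every path has at most $H$ states. A \emph{task} $\xi$ assigns to each state $s$ a \emph{record} $\xi_s$. The record consists of the set of available children of $s$ and a reward $R_\xi(s)\ge0$ for stopping at $s$. Tasks may thus differ in both transitions and rewards.

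A \emph{trajectory} is a path from $s_0$. It is \emph{valid} in $\xi$ if all its transitions are available, and its last state is then \emph{reachable}. Let $Z_\xi$ be the total reward of the reachable states. Let $k_\xi(s)$ be the number of reachable states having $s$ as an available child. The target with uniform backward policy gives a valid trajectory $\tau=(s_0,\dots,s_\ell)$ the probability
\begin{equation}\label{eq:target}
p_\xi(\tau)=\frac{R_\xi(s_\ell)}{Z_\xi}\prod_{i=1}^{\ell}\frac1{k_\xi(s_i)} .
\end{equation}
If $Z_\xi=0$, let $p_\xi$ be the point mass on $(s_0)$. Otherwise the endpoint has law $R_\xi/Z_\xi$ on the reachable states. The law $p_\xi$ is generated by a Markov policy whose flows satisfy flow matching \cite{bengio23}, and for a known task this policy is computed by two passes over the graph. The normalized state flow is $F_\xi(s)=p_\xi(\{\tau:s\in\tau\})$.

\subsection{Adaptation}

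A \emph{query} reveals the record of any one state of the new task $\xi\sim\nu$. After its queries, an adaptation algorithm outputs a law $g$ on trajectories. Its error $d(g,p_\xi)$ is one of two total variation distances: $d_{\rm path}$ between the trajectory laws, or $d_{\rm end}$ between the endpoint laws. Statements about $d$ hold for either choice. The benchmark is
\[
\OPT(Q)=\min\ \E\, d(g,p_\xi),
\]
where the minimum is over algorithms that know $\nu$ and make at most $Q$ queries. A \emph{meta-learner} does not know $\nu$. It receives the complete records of $N$ training tasks $\zeta^1,\dots,\zeta^N$.

Let $g^\xi(x)$ be the probability that a trajectory drawn from $g$ is valid in $\xi$ and ends at $x$. The \emph{rollout error} is
\[
\err(g,\xi)=1-\sum_x\min\{g^\xi(x),R_\xi(x)/Z_\xi\}\le d_{\rm path}(g,p_\xi).
\]
This is half the $L_1$ distance between the reward distribution and the outcome of a rollout, with an invalid rollout counted as a separate outcome. On a tree, all three errors coincide.

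\section{Personalized Meta Generative Flow Networks}

We give one algorithm for general graphs and one for trees.

\subsection{Personalization by Patching}

Let $\rho$ be a collection of observed records. The \emph{patched task} $\zeta[\rho]$ uses $\rho$ where it is defined and $\zeta$ elsewhere. Algorithm~\ref{alg:patch} explores with the GFlowNets of patched training tasks. In expectation, its first trajectory follows the average normalized flow of the training distribution. Later trajectories follow personalized flows.

\begin{algorithm}[h]
\caption{Personalization by patching}\label{alg:patch}
\begin{algorithmic}[1]
\STATE \textbf{Input}: training tasks $\zeta^1,\dots,\zeta^{T+M}$; set $\rho_0=\emptyset$
\FOR{$t=1,\dots,T$}
\STATE Sample $\tau_t\sim p_{\zeta^t[\rho_{t-1}]}$
\STATE Query all states of $\tau_t$ and add their records to $\rho_{t-1}$, obtaining $\rho_t$
\ENDFOR
\STATE \textbf{Output}: personalized GFlowNets $P_j=p_{\zeta^{T+j}[\rho_T]}$, $j=1,\dots,M$
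\end{algorithmic}
\end{algorithm}

One may deploy $P_1$ directly, or aggregate the outputs by their \emph{median}
\begin{equation}\label{eq:median}
\hat g\in\arg\min_g\sum_{j=1}^M d(g,P_j).
\end{equation}
The median need not be Markov, and we make no claim about the cost of computing it.

When some training tasks are unrelated to the new one, we select by \emph{validation}. Let $q_j$ be the endpoint law of $P_j$. Draw $n$ trajectories from $P_j$ and query them. For a trajectory ending at $x$, put $Y=R_\xi(x)/q_j(x)$ if it is valid and $Y=0$ otherwise. Let $\hat\psi_j(c)$ be the sample mean of $\min\{1,Y/c\}$. Given $\gamma>0$, select
\begin{equation}\label{eq:select}
\hat\jmath\in\arg\max_j\Gamma_j,\qquad \Gamma_j=\sup_{c>0}\,c\,\big(\hat\psi_j(c)-\gamma\big)_+^2 .
\end{equation}
This rule does not use the unknown $Z_\xi$.

\subsection{Personalization by Backtracking}

Suppose the graph is a tree, and write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. For every state $v$, reachable or not, define the unnormalized flow
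\[
Z_v(\xi)=R_\xi(v)+\sum_{u\text{ available child of }v}Z_u(\xi).
\]
Algorithm~\ref{alg:walk} uses the training tasks only through the \emph{meta flow} $w(v)=\frac1N\sum_j Z_v(\zeta^j)$. It evaluates $w$ only at queried states and their children, and it makes at most $K+J$ queries.

\begin{algorithm}[h]
\caption{Personalization by backtracking}\label{alg:walk}
\begin{algorithmic}[1]
\STATE \textbf{Input}: meta flow $w$, integers $N,K,J$, and $\kappa>0$; write $b(v)=N\min_{u\preceq v}w(u)$
\STATE Query $s_0$. Repeatedly query a state of largest $b$ among the unqueried available children of queried states, until $K$ states are queried or no such child remains
\STATE Merge the queried states into one vertex $o$, and start at $o$
\FOR{at most $J$ steps}
\STATE Choose one of the following moves with probability proportional to its weight:
\STATE \quad cross an available incident edge, upward or downward, with weight $b(v)$, where $v$ is its lower end, and query the state reached if it is new
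\STATE \quad stop and output a state $x$ of the current vertex, with weight $\kappa R_\xi(x)$
\ENDFOR
\STATE Report failure if the steps run out or all weights are zero
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

This section states the guarantees, and the Appendix proves them. Throughout, $Q\ge1$ is an integer and $0<\eps<1$.

\begin{assumption}\label{as:prod}
Under $\nu$, the records of different states are independent, and $Z_\xi>0$ almost surely.
\end{assumption}

\begin{assumption}\label{as:train}
The training tasks are independent of $\xi$ and are drawn independently from $\mu=f\nu+(1-f)\mu'$, where $0<f\le1$ and $\mu'$ is an arbitrary task distribution.
\end{assumption}

\begin{remark}
Each state may have its own distribution of records, with any dependence inside a record. No bound on the rewards is assumed. To avoid questions of measurability we take all task distributions to be finitely supported. No bound depends on the size of the support.
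\end{remark}

The first lemma says that flow bounds influence. The second turns this into a bound on exploration.

\begin{lemma}\label{lem:flow}
If $\xi$ and $\xi'$ differ only at $s$, then $d(p_\xi,p_{\xi'})\le F_\xi(s)+F_{\xi'}(s)$.
\end{lemma}

\begin{lemma}\label{lem:risk}
Let $\E_t$ denote expectation given everything seen in the first $t$ rounds of Algorithm~\ref{alg:patch}, and let $r_t=\min_g\E_t\,d(g,p_\xi)$. Under Assumptions~\ref{as:prod} and~\ref{as:train}, for all $Q$ and $T\ge1$,
\[
\E\, r_T\le\OPT(Q)+\frac{2Q}{fT}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:prod} and~\ref{as:train} hold with $f=1$. For all $T,M\ge1$, simultaneously for every $Q$, Algorithm~\ref{alg:patch} satisfies
\[
\E\,d(\hat g,p_\xi)\le\OPT(Q)+\frac{2Q}{T}+\frac1{\sqrt M},
\qquad
\E\,d(P_1,p_\xi)\le2\,\OPT(Q)+\frac{4Q}{T}.
\]
\end{theorem}

\begin{remark}
The algorithm queries $T$ trajectories, hence at most $TH$ states, and does not need to know $Q$. The budget $Q$ can be far smaller than the number of states. For example, take a complete binary tree with rewarded leaves in which each inner state keeps one uniformly random child. Then $\OPT(0)=1-2^{1-H}$, while $\OPT(H)=0$.
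\end{remark}

The dependence on the number of training tasks cannot be improved.

\begin{theorem}\label{thm:lower}
For all integers $Q,N,B\ge1$ and all $f\in(0,1]$, there are trees with $H\le3$ on which the following holds for every meta-learner with $N$ training tasks and at most $B$ queries.
\begin{enumerate}
\item[(a)] For some $\nu,\mu$ satisfying Assumptions~\ref{as:prod} and~\ref{as:train}, $\OPT(Q)=0$ and the learner's expected error is at least $\frac1{32}\min\{1,Q/(fN)\}$.
\item[(b)] For some $\nu=\mu$ satisfying Assumption~\ref{as:prod}, its expected error is at least $\OPT(Q)+\frac1{32\sqrt N}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $f=1$, $N\ge2$ and $T=M=\lfloor N/2\rfloor$. Among learners whose query budget may depend on $Q,N,H$ but not on the number of states, the minimax excess error over $\OPT(Q)$ is therefore
\[
\Theta\big(\min\{1,\;Q/N+1/\sqrt N\}\big).
\]
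\end{remark}

More training tasks remove the overhead in queries.

\begin{theorem}\label{thm:exact}
Suppose Assumptions~\ref{as:prod} and~\ref{as:train} hold with $f=1$. There is a meta-learner, not claimed to be computationally efficient, that uses $O(Q^7\eps^{-2}\log(2QH/\eps))$ training tasks, makes at most $Q$ queries, and has expected error at most $\OPT(Q)+\eps$.
\end{theorem}

Next we allow most of the training tasks to be unrelated to the new task.

\begin{theorem}\label{thm:rare}
Suppose Assumptions~\ref{as:prod} and~\ref{as:train} hold, and define $\OPT$ using $d_{\rm path}$. The GFlowNet selected by \eqref{eq:select} satisfies
\[
\E\,\err(P_{\hat\jmath},\xi)\le8\,\OPT(Q)+\frac{16Q}{fT}+e^{-fM}+4\gamma+2Me^{-2n\gamma^2}.
\]
In particular, error $8\,\OPT(Q)+\eps$ is achieved with $O(Q/(f\eps))$ training tasks and, up to logarithmic factors, $O(Q/(f\eps)+1/(f\eps^2))$ queried trajectories.
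\end{theorem}

\begin{remark}
If $\mu$ is a mixture of product distributions, the displayed bound holds for every component at once. The learner is never told which task belongs to which component. A rare family pays the factor $1/f$ that Theorem~\ref{thm:lower}(a) requires, however large the rewards of the other families are.
\end{remark}

When the target is random and spread over exponentially many states, $\OPT(Q)$ may be large for every moderate $Q$. It may still be easy to draw one sample. A \emph{$Q$-query sampler} is a randomized algorithm that knows $\nu$, makes at most $Q$ queries and outputs a state. Its error is the expectation over $\xi$ of the total variation distance between its output law given $\xi$ and the endpoint law of $p_\xi$. For Algorithm~\ref{alg:walk} we also condition the output law on the training tasks.

\begin{theorem}\label{thm:tree}
Suppose the graph is a tree and Assumptions~\ref{as:prod} and~\ref{as:train} hold with $f=1$. If some $Q$-query sampler has error $\eps_*$, then Algorithm~\ref{alg:walk} has error at most
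\begin{equation}\label{eq:tree}
\eps_*+\frac{(Q+1)H}{N+1}+\frac{2NH}{K}+\sqrt{\kappa H}+\frac{2K+\kappa}{\kappa J}.
\end{equation}
In particular, error $\eps_*+\eps$ is achieved with $O(QH/\eps)$ training tasks and $O(QH^3/\eps^5)$ queries per sample.
\end{theorem}

Finally, these guarantees have no counterpart for reward maximization.

\begin{proposition}\label{prop:max}
For all $N,B,\eps$ there is a star with the following property. For every meta-learner with $N$ training tasks and at most $B$ queries, there is a product prior $\nu=\mu$ with rewards in $\{0,1\}$ under which one fixed leaf always has reward $1$, while the state output by the learner has expected reward at most $\eps$.
\end{proposition}

\begin{remark}
Replace each unit reward in this example by a transition to a common rewarded goal. The same proof shows that the learner cannot find a valid path to the goal. On general graphs, therefore, one cannot compete with an oracle that is judged only by rollout error and may choose any backward policy. This is why $d_{\rm path}$ refers to the fixed backward policy in \eqref{eq:target}.
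\end{remark}

\section{Conclusion}

Under product priors and query access, a meta GFlowNet can match the best adaptation algorithm using a number of training tasks that is independent of the number of states. On-policy exploration attains the optimal rate in that number. On trees, the averaged meta flow is a polynomially optimal guide for sampling.

These results concern exact flows of known training tasks. They do not analyze the proximal update of \cite{ji} or neural approximation. We do not know the optimal exponents in Theorems~\ref{thm:exact} and~\ref{thm:tree}, or whether Theorem~\ref{thm:tree} has an analogue for sampling whole trajectories from \eqref{eq:target} on general graphs.

\appendix
\section{Proof of Main Theorems}

\subsection{Some Useful Results}

Write $\nu_\rho$ for the law of $\zeta[\rho]$ when $\zeta\sim\nu$. If $\nu$ is a product law, so is $\nu_\rho$.

\begin{fact}[Adaptive queries]\label{fact:post}
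Let $\xi$ have product law $\nu$. Suppose an algorithm whose randomness is independent of $\xi$ has observed the records $\rho$. Given its randomness and observations, $\xi$ has law $\nu_\rho$. For a fresh $\zeta\sim\nu$, the task $\zeta[\rho]$ is a conditionally independent copy of $\xi$.
\end{fact}

Indeed, once the randomness is fixed, whether a given transcript occurs depends only on the records listed in it.

\begin{fact}[Concentration \cite{blm,massart}]\label{fact:conc}
Let $X_1,\dots,X_m$ be independent and identically distributed, and let $t>0$.
\begin{enumerate}
\item[(i)] If $X_i\in[0,1]$, the sample mean is within $t$ of $\E X_1$ except with probability $2e^{-2mt^2}$.
\item[(ii)] If changing one argument changes $h(X_1,\dots,X_m)$ by at most $c$, then $\Pr(h>\E h+t)\le e^{-2t^2/(mc^2)}$.
\item[(iii)] If the $X_i$ are real, the empirical distribution function is uniformly within $t$ of the true one except with probability $2e^{-2mt^2}$.
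\end{enumerate}
\end{fact}

\subsection{Useful Lemmas}

The first lemma is a form of the OSSS inequality \cite{osss}. The second uses the histogram intersection kernel \cite{barla}. The third is an electrical network estimate of a standard kind \cite{lp}. All three are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:osss}
Let $\xi$ have a product law. Let $\xi^{(s)}$ be $\xi$ with the record at $s$ resampled, and let $I_s=\E\,d(p_\xi,p_{\xi^{(s)}})$. If a deterministic algorithm has query set $D(\xi)$ and output $g(\xi)$, then
\[
\min_g\E\,d(g,p_\xi)\le\E\,d(g(\xi),p_\xi)+\sum_s\Pr\big(s\in D(\xi)\big)\,I_s .
\]
\end{lemma}

\begin{lemma}\label{lem:median}
Let $P,P_1,\dots,P_m$ be independent, identically distributed random laws on trajectories. Put $L(g)=\E\,d(g,P)$ and $\hat L(g)=\frac1m\sum_jd(g,P_j)$. A minimizer $\hat g$ of $\hat L$ satisfies $\E L(\hat g)\le\min L+1/\sqrt m$. If $m\ge4/\gamma^2$, then $\sup_g|\hat L(g)-L(g)|\le\gamma$ except with probability $e^{-m\gamma^2/4}$.
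\end{lemma}

\begin{lemma}\label{lem:walk}
Let a finite undirected graph have edge weights $c(e)\ge0$ with sum $C$ and vertex rewards $R(y)\ge0$ with sum $Z>0$. A walk starts at $o$. At $y$ it crosses an incident edge $e$ with weight $c(e)$, or stops and outputs $y$ with weight $\kappa R(y)$. It fails if it has not stopped within $J$ steps or has no move.

Let $G$ be a set of vertices with total reward at least $(1-\beta)Z$. Suppose each $y\in G$ is assigned a path from $o$ with at most $H$ edges, and that the total reward $\phi(e)$ of the vertices whose paths use $e$ is at most $c(e)$ for every $e$. Then the total variation distance between the output law and $R/Z$ is at most
\[
\beta+\sqrt{\kappa H}+\frac{2C/Z+\kappa}{\kappa J}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on the first $T$ rounds. By Fact~\ref{fact:post}, the laws $p_\xi,P_1,\dots,P_M$ are independent and identically distributed. Lemma~\ref{lem:median} gives $\E_T\,d(\hat g,p_\xi)\le r_T+1/\sqrt M$. The triangle inequality through a law attaining $r_T$ gives $\E_T\,d(P_1,p_\xi)\le2r_T$. Take expectations and apply Lemma~\ref{lem:risk}. \qed

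\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts we choose the prior at random. A lower bound on average then holds for some fixed prior.

(a) The root has reward $1$ and $L$ leaves, all available. Let $A$ be a uniformly random set of $Q$ leaves, and let $\eta=1/(2\max\{Q,fN\})$. Under $\nu$, each leaf of $A$ independently has reward $1$ with probability $\eta$. All other leaf rewards are zero. Under $\mu'$, all leaf rewards are zero. Querying $A$ shows that $\OPT(Q)=0$.

Let $E$ be the event that exactly one leaf $y$ is rewarded in $\xi$ and that $y$ is rewarded in no training task. Then
\[
\Pr(E)=Q\eta(1-\eta)^{Q-1}(1-f\eta)^N\ge Q\eta/4 .
\]
Condition on $E$, the training tasks and the learner's randomness. By symmetry, $y$ is uniform on the leaves never rewarded in training, of which there are at least $L-Q$. Consider the run in which every queried leaf has reward zero, and let $g_0$ be the endpoint law of its output. Unless this run queries $y$, it is the true run, and its error is at least $1/2-g_0(y)$. The conditional expected error is thus at least $1/2-(B+1)/(L-Q)$, which is at least $1/4$ for large $L$. The expected error is at least $Q\eta/16$, as claimed.

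(b) The root has available children $1,\dots,L$. State $i$ has two possible children $x_i^+,x_i^-$, each with reward $1$, and all other rewards are zero. Exactly one of the two is available. It is $x_i^+$ with probability $1/2+\sigma_i\gamma$, where $\gamma=1/(8\sqrt N)$ and the $\sigma_i$ are independent uniform signs. The target is uniform on the $L$ reachable leaves. The uniform law on the more likely leaves shows that $\OPT(Q)\le1/2-\gamma$.

Let $m_i$ be the mean of $\sigma_i$ given the training tasks. Then $\E|m_i|$ is the total variation distance between $N$ independent Bernoulli variables of mean $1/2+\gamma$ and $N$ of mean $1/2-\gamma$. The Kullback--Leibler divergence for one variable is at most $4\gamma^2/(1/4-\gamma^2)\le32\gamma^2$. Pinsker's inequality gives $\E|m_i|\le4\gamma\sqrt N=1/2$.

If $i$ is not queried, then $x_i^\pm$ is available with conditional probability $1/2\pm\gamma m_i$. For an output with endpoint law $g$, one minus the error is the sum of $\min\{g(x),1/L\}$ over the reachable leaves. Its conditional expectation is at most
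\[
\frac12+\frac\gamma L\sum_i|m_i|+\frac BL .
\]
For $L\ge4B/\gamma$, the expected error is therefore at least $1/2-3\gamma/4\ge\OPT(Q)+\gamma/4$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $V_q(\rho)$ be the least expected error under $\nu_\rho$ with at most $q$ queries. For $q\ge1$ let
\[
G_q(\rho,s)=\E_{\xi\sim\nu_\rho}V_{q-1}(\rho\cup\{\xi_s\}),\qquad \bar F_\rho(s)=\E_{\xi\sim\nu_\rho}F_\xi(s).
\]
Then $V_q(\rho)=\min_sG_q(\rho,s)$, and
\begin{equation}\label{eq:light}
V_{q-1}(\rho)-2\bar F_\rho(s)\le G_q(\rho,s)\le V_{q-1}(\rho).
\end{equation}
The upper bound holds because an answer can be ignored. For the lower bound, draw a fictitious record for $s$ instead of querying it, and continue optimally as if it were true. The fictitious task has law $\nu_\rho$ and differs from the true one only at $s$. By Lemma~\ref{lem:flow}, this strategy has expected error at most $G_q(\rho,s)+2\bar F_\rho(s)$.

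\emph{Estimating the values.} Put $\gamma=\eps/(8Q^2)$. Take independent batches $\mathcal A_1,\dots,\mathcal A_Q$ and $\mathcal B_0,\dots,\mathcal B_Q$ of $m\ge4/\gamma^2$ training tasks each. At level $0$ define
\[
\hat V_0(\rho)=\min_g\frac1m\sum_{\zeta\in\mathcal B_0}d(g,p_{\zeta[\rho]}).
\]
At level $q\ge1$, draw one trajectory from $p_{\zeta[\rho]}$ for each $\zeta\in\mathcal A_q$. Call the states on these trajectories \emph{candidates}; there are at most $mH$. For each candidate $s$, compute recursively
\[
\hat G_q(\rho,s)=\frac1m\sum_{\zeta\in\mathcal B_q}\hat V_{q-1}\big(\rho\cup\{\zeta[\rho]_s\}\big),
\]
and let $\hat V_q(\rho)$ be the smallest of these numbers. The recursion has at most $2(m^2H)^Q$ calls, and at most that many pairs of a call and a candidate. It makes no queries.

The argument of a call at level $q$ is independent of the batches of that level, and its candidates are independent of $\mathcal B_q$. There are three kinds of failure.
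\begin{enumerate}
\item At level $0$, $|\hat V_0-V_0|>\gamma$. By Lemma~\ref{lem:median}, this has probability at most $e^{-m\gamma^2/4}$.
\item No candidate has $G_q\le V_q+2\gamma$. Fix a minimizer $s$ of $G_q$. If $\bar F_\rho(s)\ge\gamma$, it is missed with probability at most $e^{-m\gamma}$. Otherwise every state qualifies, by \eqref{eq:light}.
\item For a given candidate, the average over $\mathcal B_q$ of the true values $V_{q-1}$ differs from $G_q$ by more than $\gamma$. This has probability at most $2e^{-2m\gamma^2}$.
\end{enumerate}
Some failure occurs with probability at most $6(m^2H)^Qe^{-m\gamma^2/4}$. This is at most $\gamma$ for a suitable $m=O(Q\gamma^{-2}\log(2QH/\gamma))$. If there is no failure, induction gives $|\hat G_q-G_q|\le(3q-1)\gamma$ at all candidates and $|\hat V_q-V_q|\le(3q+1)\gamma$. The candidate $\hat s$ minimizing $\hat G_q$ then has $G_q(\rho,\hat s)\le V_q(\rho)+6q\gamma$. Allowing for failure,
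\begin{equation}\label{eq:step}
\E\,G_q(\rho,\hat s)\le V_q(\rho)+7Q\gamma .
\end{equation}

\emph{The learner.} For $q=Q,\dots,1$, run this procedure with fresh batches on the current observations and query $\hat s$. Then output the median of the targets of $m$ fresh patched tasks. By Fact~\ref{fact:post}, the inequalities \eqref{eq:step} telescope. Together with Lemma~\ref{lem:median} they bound the expected error by $V_Q(\emptyset)+7Q^2\gamma+\gamma\le\OPT(Q)+\eps$. The number of training tasks is $O(Q^2m)$. \qed

\subsection{Proof of Theorem~\ref{thm:rare}}

Condition on $\xi$ and $P_1,\dots,P_M$. Write $Z=Z_\xi$, and let $\psi_j(c)=\E\min\{1,Y/c\}$ for a trajectory drawn from $P_j$. Then
\begin{equation}\label{eq:psi}
\psi_j(Z)=\sum_{x:\,q_j(x)>0}P_j^\xi(x)\min\Big\{1,\frac{R_\xi(x)}{Zq_j(x)}\Big\}\le1-\err(P_j,\xi),
\end{equation}
because $P_j^\xi\le q_j$.

Let $\delta_j=d_{\rm path}(P_j,p_\xi)$. Let $h(x)$ be the sum of $\min\{P_j(\tau),p_\xi(\tau)\}$ over trajectories ending at $x$. Then $h(x)$ is at most each of $P_j^\xi(x)$, $q_j(x)$ and $R_\xi(x)/Z$, and $\sum_xh(x)=1-\delta_j$. By Cauchy--Schwarz,
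\begin{equation}\label{eq:psilow}
\psi_j(Z)\ge\sum_{x:\,q_j(x)>0}\frac{h(x)^2}{q_j(x)}\ge(1-\delta_j)^2\ge1-2\delta_j .
\end{equation}

The function $\psi_j$ is nonincreasing and at most $1$. The function $c\,\psi_j(c)=\E\min\{c,Y\}$ is nondecreasing and at most $\E Y\le Z$. Considering $c\le Z$ and $c\ge Z$ separately gives $c\,\psi_j(c)^2\le Z\psi_j(Z)$ for all $c>0$.

Since $\psi_j(c)=\int_0^1\Pr(Y>cu)\,du$, Fact~\ref{fact:conc}(iii) gives $|\hat\psi_j(c)-\psi_j(c)|\le\gamma$ for all $j$ and $c$, except with probability $2Me^{-2n\gamma^2}$. On this event,
\[
Z\big(\psi_j(Z)-2\gamma\big)_+^2\le\Gamma_j\le Z\psi_j(Z)\qquad\text{for all }j.
\]
Combining $\Gamma_{\hat\jmath}\ge\Gamma_j$ with \eqref{eq:psi} and \eqref{eq:psilow} gives, for every $j$,
\[
\err(P_{\hat\jmath},\xi)\le1-(1-2\delta_j-2\gamma)_+^2\le4\delta_j+4\gamma .
\]

Generate each training task by first tossing a coin to choose between $\nu$ and $\mu'$. Except with probability $e^{-fM}$, at least one of the last $M$ coins chooses $\nu$. Let $j$ be the first such index. Given these coins and the first $T$ rounds, $P_j$ is an independent copy of $p_\xi$, so $\delta_j$ has conditional mean at most $2r_T$. Lemma~\ref{lem:risk} now gives the displayed bound.

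For the last claim, take $T=\lceil64Q/(f\eps)\rceil$, $M=\lceil f^{-1}\log(4/\eps)\rceil$, $\gamma=\eps/16$ and $n=\lceil\log(8M/\eps)/(2\gamma^2)\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

Write $Z=Z_\xi$. We show that the meta flow is large enough on most of the target and not too large in total, and then apply Lemma~\ref{lem:walk}.

\emph{Step 1: the meta flow is large enough.} Call $v$ \emph{underestimated} if $Z_v(\xi)>Nw(v)$. This requires $Z_v(\xi)$ to be the strict maximum of $N+1$ independent, identically distributed variables, so it has probability at most $1/(N+1)$. Call $x$ \emph{bad} if some $v\preceq x$ is underestimated, and \emph{good} otherwise. Let $\beta$ be the probability under $p_\xi$ of a bad endpoint.

Run the given sampler independently of the training tasks. Say that it \emph{touches} $v$ if it queries or outputs a state in the subtree of $v$. Until it does so, it has seen only records outside that subtree. The event that it touches $v$ is therefore determined by those records and its own randomness. This event is independent of whether $v$ is underestimated.

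The sampler touches at most $(Q+1)H$ states. Summing over $v$, its output is bad with probability at most $(Q+1)H/(N+1)$. By the definition of its error, this probability is also at least $\E\beta-\eps_*$. Hence
\begin{equation}\label{eq:beta}
\E\beta\le\eps_*+\frac{(Q+1)H}{N+1}.
\end{equation}
If $v$ is good and reachable, then $Z_v(\xi)\le Z_u(\xi)\le Nw(u)$ for all $u\preceq v$. Thus
\begin{equation}\label{eq:dom}
Z_v(\xi)\le b(v).
\end{equation}

\emph{Step 2: the meta flow is not too large.} Let
\[
W=\sum_{v\text{ reachable}}\min\{b(v)/Z,1\}.
\]
Fix a level and an index $j$, and condition on the records of $\xi$ above that level. They determine which states $v$ of the level are reachable. For these states put $X_v=Z_v(\xi)$ and $X_v'=Z_v(\zeta^j)$. All these variables are independent, $X'_v$ has the law of $X_v$, and $Z=z_0+\sum_vX_v$ for a constant $z_0\ge0$. With the convention $0/0=0$,
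\[
\min\{X_v'/Z,1\}=\frac{X'_v}{\max\{Z,X'_v\}}\le\frac{2X_v'}{Z-X_v+X_v'} .
\]
Exchanging $X_v$ and $X'_v$ shows that the right side has the law of $2X_v/Z$. The sum over the level thus has expectation at most $2$. Since $b(v)\le\sum_jZ_v(\zeta^j)$, summing over $j$ and over levels gives $\E W\le2NH$. Therefore
\begin{equation}\label{eq:W}
\Pr(W>K)\le2NH/K .
\end{equation}

\emph{Step 3: the walk.} Suppose $W\le K$. There are at most $K$ reachable states with $b(v)\ge Z$. This set is closed under taking ancestors, since $b$ is nonincreasing along paths. The initial search therefore queries all of it. Every edge that remains after merging has weight $b(v)<Z$, so the total edge weight is $C\le WZ\le KZ$.

Let $G$ consist of $o$ and the good, reachable, unqueried states, with their paths in the merged tree. Its reward is at least $(1-\beta)Z$. The edge above $v$ is used only if $v$ is good. It then carries at most $Z_v(\xi)\le b(v)$, by \eqref{eq:dom}. Lemma~\ref{lem:walk} bounds the error by $\beta+\sqrt{\kappa H}+(2K+\kappa)/(\kappa J)$. Merging adds no error, because a stop at $o$ selects among its states in proportion to their rewards. Together with \eqref{eq:beta} and \eqref{eq:W}, this proves \eqref{eq:tree}.

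For the last claim, take $N=\lceil4(Q+1)H/\eps\rceil$, $K=\lceil8NH/\eps\rceil$, $\kappa=\eps^2/(16H)$ and $J=\lceil12K/(\kappa\eps)\rceil$. Each of the last four terms of \eqref{eq:tree} is then at most $\eps/4$. \qed

\subsection{Proof of Proposition~\ref{prop:max}}

The root has reward zero and $L$ available leaves. Choose a leaf $y$ uniformly at random. Under $\nu$, the leaf $y$ always has reward $1$, and every other leaf independently has reward $1$ with probability $\eta$.

Given the training tasks, $y$ is uniform on the set $A$ of leaves rewarded in all of them. Since $|A|-1$ is binomial with parameters $L-1$ and $\eta^N$, we have $\E[1/|A|]\le1/(L\eta^N)$. Count the output as one more query. Until a reward is found, the sequence of queries is determined by the training tasks and the learner's randomness. A reward is therefore found with probability at most $(B+1)\big(\eta+1/(L\eta^N)\big)$. Choose $\eta$ small and then $L$ large to make this at most $\eps$. The bound then holds for some fixed $y$. \qed

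\subsection{Proof of Important Lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:flow}}

Let $\xi^-$ be obtained from $\xi$, or equally from $\xi'$, by giving $s$ no children and reward zero. If $Z_\xi=0$, then $p_\xi=p_{\xi^-}$. Otherwise, let $\tau$ avoid $s$ and have $p_\xi(\tau)>0$. It is valid in $\xi^-$ and has the same reward there. Passing to $\xi^-$ can only decrease the total reachable reward and the parent counts. By \eqref{eq:target}, $p_{\xi^-}(\tau)\ge p_\xi(\tau)$. In both cases,
\[
\TV(p_\xi,p_{\xi^-})=\sum_\tau\big(p_\xi(\tau)-p_{\xi^-}(\tau)\big)_+\le F_\xi(s).
\]
The same holds for $\xi'$. The triangle inequality and $d_{\rm end}\le d_{\rm path}$ finish the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:risk}}

Fix a deterministic algorithm attaining $\OPT(Q)$, with query set $D(\xi)$ and output $g(\xi)$. Let $U_t$ be the set of states queried by Algorithm~\ref{alg:patch} in its first $t$ rounds.

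Given these rounds, $\xi$ has the product law $\nu_{\rho_t}$. Under this law $I_s=0$ for $s\in U_t$, and Lemma~\ref{lem:flow} gives $I_s\le2\,\E_tF_\xi(s)$ for all $s$. By Lemma~\ref{lem:osss},
\begin{equation}\label{eq:one}
r_t\le\E_t\,d(g(\xi),p_\xi)+2\sum_{s\notin U_t}{\Pr}_t\big(s\in D(\xi)\big)\,\E_tF_\xi(s).
\end{equation}
With probability $f$ the next training task comes from $\nu$, and its patched version then has law $\nu_{\rho_t}$. Hence ${\Pr}_t(s\in\tau_{t+1})\ge f\,\E_tF_\xi(s)$. Moreover, $\tau_{t+1}$ and $\xi$ are conditionally independent. The sum in \eqref{eq:one} is therefore at most
\[
\frac1f\sum_{s\notin U_t}{\Pr}_t\big(s\in D(\xi),\,s\in\tau_{t+1}\big)=\frac1f\,\E_t\big|D(\xi)\cap(U_{t+1}\setminus U_t)\big| .
\]
The sets $U_{t+1}\setminus U_t$ are disjoint, and $|D(\xi)|\le Q$. Taking expectations and summing gives
\[
\sum_{t=0}^{T-1}\big(\E\,r_t-\OPT(Q)\big)\le\frac{2Q}f .
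\]
A law attaining $r_t$ is still available after round $T$, so $\E\,r_T\le\E\,r_t$ for all $t\le T$. The lemma follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:osss}}

This is the hybrid argument of \cite{osss}. Let $\xi'$ be an independent copy of $\xi$. Let $v_1,\dots,v_k$ be the states queried on $\xi$, which we may take to be distinct. For $0\le j\le k$, let $\theta^j$ agree with $\xi$ on $v_{j+1},\dots,v_k$ and with $\xi'$ elsewhere. Then $\theta^k=\xi'$. By Fact~\ref{fact:post}, $(g(\xi),\theta^0)$ has the law of $(g(\xi),\xi)$. Thus
\[
\min_g\E\,d(g,p_\xi)\le\E\,d(g(\xi),p_{\xi'})\le\E\,d(g(\xi),p_\xi)+\E\sum_{j=1}^kd(p_{\theta^{j-1}},p_{\theta^j}).
\]

Condition on the first $j-1$ answers. They determine whether $j\le k$ and, if so, the state $s=v_j$. The task $\theta^{j-1}$ takes its records at $v_1,\dots,v_{j-1}$ from $\xi'$. On the other states it is obtained by running the rest of the algorithm on $\xi$ and filling the unqueried records from $\xi'$. By Fact~\ref{fact:post}, $\theta^{j-1}$ has the original product law.

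This task does not involve $\xi'_s$, and $\theta^j$ is obtained from it by putting $\xi'_s$ at $s$. The $j$th term therefore has conditional expectation $I_s$. Summing over $j$ and $s$ proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:median}}

Let $\Omega$ be the set of trajectories or of endpoints, according to the choice of $d$. Map a law $g$ to the indicator $\Phi(g)$ of $\{(y,u):0\le u<g(y)\}$ in $L^2(\Omega\times[0,1])$. Then $\|\Phi(g)\|=1$ and $1-d(g,P)=\langle\Phi(g),\Phi(P)\rangle$.

Put $\Delta=\frac1m\sum_j\Phi(P_j)-\E\Phi(P)$. Then $L(g)-\hat L(g)=\langle\Phi(g),\Delta\rangle$ and $\E\|\Delta\|^2\le1/m$. For a minimizer $g^*$ of $L$,
\[
\E L(\hat g)\le\E\hat L(\hat g)+\E\|\Delta\|\le\E\hat L(g^*)+1/\sqrt m=L(g^*)+1/\sqrt m .
\]
Changing one $P_j$ changes $\|\Delta\|$ by at most $\sqrt2/m$. Fact~\ref{fact:conc}(ii) with $t=\gamma/2$ gives the second claim. \qed

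\subsubsection{Proof of Lemma~\ref{lem:walk}}

We may assume $\beta<1$. The component of $o$ formed by edges of positive weight then has positive reward, so the walk without a time limit stops almost surely. Let $m(y)=\kappa R(y)+\sum_{e\ni y}c(e)$. Let $u(y)$ be the expected number of visits to $y$ divided by $m(y)$, with $u=0$ outside the component. Counting arrivals at $y$ gives
\begin{equation}\label{eq:lap}
\kappa R(y)u(y)+\sum_{e=\{y,z\}}c(e)\big(u(y)-u(z)\big)=\mathbf 1\{y=o\}.
\end{equation}
At a vertex $y\ne o$ of the component, $u(y)$ is at most a weighted average over its neighbors. Hence $a=u/u(o)$ takes values in $[0,1]$.

Write $p=R/Z$ and $\bar a=\sum_yp(y)a(y)\le1$. Summing \eqref{eq:lap} gives $1/u(o)=\kappa Z\bar a$. Let $\nabla_ea$ be the difference of $a$ across $e$. Multiplying \eqref{eq:lap} by $u(y)$ and summing gives $\sum_ec(e)(\nabla_ea)^2\le1/u(o)\le\kappa Z$. Now $\sum_e\phi(e)\le HZ$ and $\phi\le c$, so Cauchy--Schwarz gives
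\[
\sum_{y\in G}R(y)\big(1-a(y)\big)\le\sum_e\phi(e)|\nabla_ea|\le\sqrt{HZ}\,\sqrt{\kappa Z}.
\]
It follows that $\bar a\ge1-\beta-\sqrt{\kappa H}$.

Without a time limit, the output law is $\kappa Ru=pa/\bar a$, and the expected number of steps is
\[
\sum_ym(y)u(y)\le(2C+\kappa Z)\,u(o)=\frac{2C/Z+\kappa}{\kappa\bar a}.
\]
Let $q(y)$ be the probability of output $y$ within $J$ steps. Then $\bar aq\le\min\{p,q\}$. Markov's inequality gives
\[
\sum_y\min\{p(y),q(y)\}\ge\bar a\sum_yq(y)\ge\bar a-\frac{2C/Z+\kappa}{\kappa J},
\]
which proves the lemma. \qed

\end{document}
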